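\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Counter-Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rb}{\bar{\mathbb{R}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\xs}{\mathrm{x}}
\newcommand{\ys}{\mathrm{y}}
\newcommand{\us}{\mathrm{u}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\GRA}{\mathrm{GRA}}

\title{Exact Pairwise Decomposition of Value Functions for Scheduled Fleets with Two-Option Jobs in Hamilton-Jacobi Reachability}
\author{Claude}
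\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi reachability (HJR) certifies that a nonlinear system can complete a task against a worst-case disturbance.
Recent decomposition rules extend it to tasks with many targets.
For $N$ vehicles and $M$ targets, however, these rules can require exponentially many equations in $M$, each posed on the joint state space of the fleet.
We remove both costs, with no conservatism, for a class of scheduled tasks.
The vehicles have separate dynamics, disturbances, and constraints.
A vehicle that docks at one of the $M$ target stations leaves it at a prescribed time from a prescribed state.
Each job can be served at one of at most two stations, and the choice is made during the game.
We prove that the value function of the fleet is then exactly a minimum of functions of two vehicles each.
These are computed by one backward sweep carrying $\binom N2$ two-vehicle equations and at most $2NM$ one-vehicle equations.
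No convexity, controllability, or Isaacs condition is needed.
If jobs may have three stations, we show that no minimum over subfleets of bounded size suffices and that deciding whether the value is positive is PSPACE-hard, even for scalar vehicles.
We also show that the pairwise formula can fail without the schedule.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) reduces the question of whether a task can be completed under an adversarial disturbance to the computation of a value function \cite{mitchell,fisac}.
A recent line of work handles composite tasks by expressing their value functions through those of a few fundamental tasks, first for one player \cite{bellman} and then for two \cite{source,gra}.
In particular, Hirsch, Sharpless, and Herbert \cite{source} give an exact two-player rule for every and/or combination of reach-avoid tasks with a shared constraint.

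Such combinations arise whenever jobs can be shared among the vehicles of a fleet.
There the rule has two costs: it can require one equation for each subset of the targets, and each equation is posed on the joint state space of all the vehicles.
Known ways around the second cost do not cover these tasks.
The subsystem method of \cite{subsystems} treats one union or intersection of subsystem targets.
Pairwise matching \cite{matching} and priority-based planning \cite{sequential} scale to large fleets, but are conservative in general.
The formula of \cite{kirchner} is exact, but it assumes no disturbance and one goal per vehicle, and it fixes the assignment at the outset.
Against a disturbance, fixing the assignment can turn a win into a loss (Remark~\ref{rem:adaptive}; see \cite{coverage} for a related effect in graph games).
What one vehicle should do depends on what happens to the others, and on when this becomes known.

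In this paper we remove both costs exactly, under three conditions.
First, the vehicles interact only through the job list, so there are no shared inputs and no collision constraints between vehicles.
Second, the targets are scheduled stations: a vehicle may dock anywhere in a time-varying target region, but it departs at a prescribed time from a prescribed state.
This docking rule is an addition to the model of \cite{source}.
Third, each job can be served at one of at most two stations.
We prove that the value function then has the form
\begin{equation}\label{eq:intro}
V(x_1,\dots,x_N,t)=\min_{i<j}W_{ij}(x_i,x_j,t),
\end{equation}
and we compute the $W_{ij}$ from polynomially many fundamental tasks for one or two vehicles.
The vehicles may be nonlinear and heterogeneous, each may serve any number of stations, and the jobs may link them in any pattern.
We also show that \eqref{eq:intro} can fail if the second or the third condition is dropped.

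The threshold between two and three options has discrete precedents.
Quantified Boolean formulas with two literals per clause are tractable \cite{apt}.
For one token on a graph, Fijalkow and Horn \cite{fh} solve the one-player problem with two-vertex targets through 2-SAT, and prove the two-player problem with three-vertex targets PSPACE-complete.
Our main new tool is a six-point inequality among the pair functions, which survives both the differential game and the departures.
It strengthens the broken-triangle property of constraint satisfaction \cite{btp,qbtp}.
The passage to continuous time uses a product formula in the spirit of \cite{souganidis}, which we prove by the extremal aiming method of \cite{ks}.

~\\
\noindent\textbf{Notation:}
We write $\Rb=[-\infty,\infty]$ and $[N]=\{1,\dots,N\}$.
An empty minimum is $\infty$ and an empty maximum is $-\infty$.
Finite sets are discrete, and $\sqcup$ denotes disjoint union.

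\section{Setup and Background}
The dynamics of each vehicle and the information pattern follow \cite{source,gra}.

\subsection{Dynamics}
There are $N\ge2$ vehicles. While it is moving, vehicle $j$ obeys
\begin{equation}\label{eq:dyn}
\dot{\xs}_j(t)=f_j(\xs_j(t),\us_j(t),\ds_j(t),t)
\end{equation}
in $\R^{n_j}$, with measurable control $\us_j(t)\in\mathcal U_j$ and disturbance $\ds_j(t)\in\mathcal D_j$.
The next two assumptions are in force throughout.

\begin{assumption}\label{as:compact}
Each $\mathcal U_j$ and $\mathcal D_j$ is a nonempty compact subset of a Euclidean space.
\end{assumption}
\begin{assumption}\label{as:reg}
Each $f_j$ is continuous in $(x,u,d)$ and measurable in $t$.
Uniformly in $(u,d,t)$, it is locally Lipschitz in $x$ and bounded in norm by a multiple of $1+\|x\|$.
\end{assumption}

Vehicle $j$ has a continuous constraint function $q_j:\R^{n_j}\times\R\to\Rb$ and a continuous terminal function $\ell_j:\R^{n_j}\to\Rb$.

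\subsection{Stations and jobs}
Fix times $t_0\le t_1\le\dots\le t_M\le t_{M+1}=T$ and a set $\A=\{a_1,\dots,a_M\}$ of \textbf{stations}.
A station $a=a_m$ has
\begin{itemize}
\item a vehicle $j(a)$, which alone may use it,
\item a continuous target function $r_a:\R^{n_{j(a)}}\times\R\to\Rb$,
\item a departure time $t_a=t_m$ and a departure state $\xi_a\in\R^{n_{j(a)}}$.
\end{itemize}
A physical site available to two vehicles is modeled by two stations.

The stations start open and close one at a time, in index order, with $a_m$ closing at time $t_m$.
A moving vehicle may dock at any of its open stations, up to and including the departure time.
It stays there until the station closes.
The station is then \textbf{served}, and the vehicle resumes \eqref{eq:dyn} from $\xi_a$.
As is usual in HJR, docking outside the target $\{r_a>0\}$ is allowed but gives a nonpositive score.

A \textbf{job} is a nonempty set of stations, and it is done if at least one of them is served.
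We denote the list of jobs by $\F$. A station may belong to many jobs.

\begin{assumption}\label{as:two}
Every job contains at most two stations.
\end{assumption}

\subsection{Differential games and value functions}
For $0\le m\le M$, \textbf{phase} $m$ is the part of the game in which exactly $a_1,\dots,a_m$ have closed.
It occupies $[t_m,t_{m+1}]$.
A \textbf{configuration} $v$ in this phase has one coordinate $v_\alpha\in X^m_\alpha$ for each $\alpha$ in $\I_m=[N]\sqcup\{a_1,\dots,a_m\}$, where
\begin{equation*}
X^m_j=\R^{n_j}\sqcup\{a_k: k>m,\ j(a_k)=j\},\qquad X^m_a=\{0,1\}.
\end{equation*}
The coordinate of a vehicle is its state, or the station at which it is docked.
The coordinate of a closed station is a flag, equal to $1$ iff the station was served.

An \textbf{input} from a given configuration and time is a pair $w=(\us,\sigma)$.
Here $\us=(\us_j)_j$, and $\sigma$ assigns to each open station a docking time, or $\infty$ for no new docking, consistently with the rules above.
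Two inputs \textbf{agree before} $\tau$ if their controls coincide a.e.\ before $\tau$ and they have the same dockings at times less than $\tau$.

\begin{definition}
A \textbf{strategy} $\delta$ maps inputs to disturbances $\ds=(\ds_j)_j$ non-anticipatively: for every $\tau$, inputs that agree before $\tau$ receive responses that coincide a.e.\ before $\tau$.
\end{definition}

The \textbf{margin} $\rho$ of a play is the minimum of $r_a$ over its dockings, each evaluated at the state and time of docking, and of $q_j(\xs_j(\tau),\tau)$ over all vehicles $j$ and all their moving periods, endpoints included.
A final configuration $v$ scores $\Lambda(v)=\min_j\ell_j(v_j)$ if every job is done, and $\Lambda(v)=-\infty$ otherwise.
The value function in phase $m$ is
\begin{equation}\label{eq:value}
V^m(v,t)=\inf_\delta\sup_w\min\{\rho,\Lambda(v')\},
\end{equation}
where $v'$ is the final configuration of the play that starts from $(v,t)$ under $w$ and $\delta(w)$.
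Both players act on the whole fleet, and no job is assigned in advance.

For a system without docking and a performance functional $J$, we write $V[J]=\inf_\delta\sup_{\us}J$ as in \cite{source}.
Our fundamental task is the generalized reach-avoid (GRA) task of \cite{gra}.
Its value $V_\GRA[r,q,\ell;s]$ is $V[J_\GRA]$, where
\begin{align*}
J_\GRA(\xs,t)=\max\Big\{&\max_{\tau\in[t,s]}\min\{r(\xs(\tau),\tau),\mu(\tau)\},\\
&\min\{\ell(\xs(s)),\mu(s)\}\Big\}
\end{align*}
and $\mu(\tau)=\min_{\tau'\in[t,\tau]}q(\xs(\tau'),\tau')$.
When the dynamics are continuous in time, this value is obtained from one Hamilton-Jacobi-Isaacs equation \cite{gra}.
Infinite data can first be made finite by composing with $\tanh$.

\subsection{Dynamic programming}
Let $t\le s$ lie in one phase, let $I\subseteq[N]$, and let $g$ be a function of some coordinates that include $I$.
Define
\begin{equation}\label{eq:S}
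(S^I_{t,s}g)(v)=\inf_\delta\sup_w\min\{\rho,g(v')\},
\end{equation}
where now only the vehicles in $I$ play and contribute to $\rho$.
All other coordinates are frozen, no station closes, and $v'$ is the configuration at time $s$.

The closing of $a=a_m$ is a map $\pi_m$ from configurations of phase $m-1$ to those of phase $m$.
If $v_{j(a)}=a$, it replaces this coordinate by $\xi_a$ and appends the flag $1$.
Otherwise it appends the flag $0$.

\begin{lemma}\label{lem:dp}
The operators \eqref{eq:S} preserve continuity and satisfy $S^I_{t,s}S^I_{s,s'}=S^I_{t,s'}$.
Moreover, $V^M(\cdot,t)=S^{[N]}_{t,T}\Lambda$, and for $m\in[M]$,
\begin{equation}\label{eq:dp}
V^{m-1}(\cdot,t)=S^{[N]}_{t,t_m}\big[V^m(\pi_m(\cdot),t_m)\big].
\end{equation}
\end{lemma}
\begin{proof}
The proof is in Section~\ref{app:dp} of the appendix.
\end{proof}

Used directly, this recursion carries at least $2^m$ functions of $n_1+\dots+n_N$ state variables in phase $m$.

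\section{Decomposition Theorems}

\subsection{From the fleet to pairs}
We replace \eqref{eq:dp} by a recursion on functions of two coordinates.
For distinct $\alpha,\beta\in\I_m$ it produces terminal data $G^m_{\alpha\beta}(x,y)$ and a pair function $W^m_{\alpha\beta}(x,y,t)$, where $x\in X^m_\alpha$ and $y\in X^m_\beta$.
Both are unchanged if $(\alpha,x)$ and $(\beta,y)$ are exchanged.

\emph{At the horizon.}
For a station $a$, put $\ell_a(0)=-\infty$ if $\{a\}\in\F$, and let $\ell_a$ equal $\infty$ in all other cases. Set
\begin{equation}\label{eq:terminal}
G^M_{\alpha\beta}(x,y)=
\begin{cases}
-\infty \qquad\text{if }\{\alpha,\beta\}\in\F,\ x=y=0,\\
\min\{\ell_\alpha(x),\ell_\beta(y)\} \qquad\text{otherwise.}
\end{cases}
\end{equation}

\emph{During a phase.}
Each pair evolves on its own:
\begin{equation}\label{eq:flow}
W^m_{\alpha\beta}(\cdot,\cdot,t)=S^{\{\alpha,\beta\}\cap[N]}_{t,t_{m+1}}G^m_{\alpha\beta}.
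\end{equation}

\emph{At a closing.}
Let $a=a_m$, $j=j(a)$, and $W_{\alpha\beta}=W^m_{\alpha\beta}(\cdot,\cdot,t_m)$.
For $\alpha\in\I_{m-1}$ and $x\in X^{m-1}_\alpha$, write $\bar x=\xi_a$ if $x=a$ and $\bar x=x$ otherwise. Put
\begin{align*}
b^0_\alpha(x)&=W_{\alpha a}(\bar x,0),\\
b^1_\alpha(x)&=
\begin{cases}
\min\{W_{\alpha a}(x,1),W_{\alpha j}(x,\xi_a)\} & \alpha\ne j,\\
W_{ja}(\xi_a,1) & \alpha=j,\ x=a,\\
-\infty & \alpha=j,\ x\neq a.
\end{cases}
\end{align*}
These express what is demanded of coordinate $\alpha$ if the fleet does without station $a$, or relies on it. Set
\begin{align}\label{eq:update}
G^{m-1}_{\alpha\beta}(x,y)=\min\Big\{&W_{\alpha\beta}(\bar x,\bar y),\nonumber\\
&\max_{e\in\{0,1\}}\min\{b^e_\alpha(x),b^e_\beta(y)\}\Big\}.
\end{align}

Our main result is that this recursion loses nothing.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:compact}--\ref{as:two}, for every phase $m$, configuration $v$, and $t\in[t_m,t_{m+1}]$,
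\begin{equation}\label{eq:main}
V^m(v,t)=\min_{\alpha\ne\beta\in\I_m}W^m_{\alpha\beta}(v_\alpha,v_\beta,t).
\end{equation}
In particular, $V^0(x,t)=\min_{i<j}W^0_{ij}(x_i,x_j,t)$.
\end{theorem}
\begin{proof}
The proof occupies Sections \ref{app:hex}--\ref{app:main} of the appendix.
\end{proof}

The function $W^0_{ij}$ is not the value of a game in which the other vehicles are absent.
Through \eqref{eq:update}, it inherits obligations from chains of jobs and vehicles of any length.
Between closings, however, the pairs exchange no information.

The content of the theorem is that a minimum can be moved through the game operator.
This fails in general, because the pairs $\{i,j\}$ and $\{i,k\}$ may ask vehicle $i$ to do incompatible things.
We show that the functions above always have the following property, which excludes such conflicts.
We omit subscripts when the arguments determine them.

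\begin{definition}\label{def:hex}
A symmetric family of functions $g_{\alpha\beta}:X_\alpha\times X_\beta\to\Rb$ is \textbf{hexagonal} if, for all distinct $\alpha,\beta,\gamma$ and all $x,x'\in X_\alpha$, $y,y'\in X_\beta$, and $z,z'\in X_\gamma$,
\begin{align}\label{eq:hex}
&\min\{g(y,z),g(x,z'),g(x',y')\}\nonumber\\
&\quad\le\max\{g(x,y),g(x,y'),g(x',z),g(x',z')\}.
\end{align}
\end{definition}

The case $y'=y$, $z'=z$ is the broken-triangle property \cite{btp}.
It says that if two coordinates are compatible at some level, then their demands on any third coordinate are nested, so it is enough to meet the stricter one.
The full inequality is the form that we can propagate backward in time.

\subsection{From pairs to fundamental tasks}
It remains to compute \eqref{eq:flow}.
Here we use the construction of \cite{source}, in which a downstream value function becomes part of an upstream target.
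The monotonicity condition of that work is not needed, because the controller commits to a docking when it occurs.

\begin{theorem}\label{thm:gra}
Fix a phase $m$ and a pair of coordinates, and write $W$ and $G$ for its functions in \eqref{eq:flow}.
If neither coordinate is a moving vehicle, then $W=G$.
Otherwise, let $I$ be the set of moving vehicles in the pair, and hold any other coordinate fixed.
As a function of time and the states of the vehicles in $I$,
\begin{equation}\label{eq:gra}
W=V_\GRA\big[\tilde r,\ \min_{j\in I}q_j,\ G;\ t_{m+1}\big],
\end{equation}
where
\begin{equation*}
\tilde r(v,t)=\max_{a\text{ open},\ j(a)\in I}\min\{r_a(v_{j(a)},t),W(v^a,t)\}
\end{equation*}
and $v^a$ is $v$ with $v_{j(a)}$ replaced by $a$.
Hence each phase requires $\binom N2$ two-vehicle GRA values and at most $2NM$ one-vehicle GRA values.
\end{theorem}
\begin{proof}
The proof is in Section~\ref{app:dp} of the appendix.
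\end{proof}

The two theorems give Algorithm~\ref{alg}, which is a single backward sweep over $[t_0,T]$.

\begin{algorithm}
\caption{Pairwise Fleet Algorithm}\label{alg}
\begin{algorithmic}[1]
\Require A fleet satisfying Assumptions \ref{as:compact}--\ref{as:two}
\Ensure Functions $W^m_{\alpha\beta}$ satisfying \eqref{eq:main}
\State Form $G^M$ by \eqref{eq:terminal}
\For{$m=M,M-1,\dots,0$}
\State Solve \eqref{eq:gra} in all cases with one moving vehicle
\State Solve \eqref{eq:gra} in all cases with two moving vehicles
\State If $m>0$, form $G^{m-1}$ by \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Using the decomposition theorems for various tasks}

\subsection{Missions with two alternative plans}
Assumption~\ref{as:two} covers more than a choice between two sites.
Suppose that a mission can be carried out either by serving all the stations in a set $P$ or by serving all those in a set $P'$.
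This is equivalent to doing all the jobs $\{a,a'\}$ with $a\in P$ and $a'\in P'$.
Theorem~\ref{thm:main} therefore applies to any number of such missions.
Examples are a pickup and delivery that either of two vehicles may perform, and a rendezvous of several vehicles at either of two sites.
The requirement to serve all but one of a set of stations is also of this type, with one job for each pair.

More generally, every and/or combination of stations (a lattice term, in the language of \cite{source}) can be written as a job list in which no job contains another.
We can say exactly which of these admit the pairwise formula.

\begin{corollary}[Lattice terms]\label{cor:lattice}
Let no job of $\F$ contain another.
Then $V^0$ is a minimum of two-vehicle functions for every fleet with job list $\F$ iff every job has at most two stations.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}.
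Conversely, let $F\in\F$ have at least three stations.
Give each station $a$ its own scalar vehicle with $f=0$, $q=\ell=\infty$, and $r_a(x,t)=x$.
Then $V^0(x,t)=\min_{F'\in\F}\max_{a\in F'}x_a$.
Let $x$ equal $-1$ on $F$ and $1$ elsewhere, so that its value is $-1$.
Raising any one coordinate in $F$ to $1$ gives value $1$.
On any two vehicles, $x$ agrees with one of these raised states.
A minimum of two-vehicle functions would therefore be at least $1$ at $x$.
\end{proof}

\subsection{Timed waypoints without docking}
We now return to the model of \cite{source}, in which the vehicles always obey \eqref{eq:dyn}.
Regard $(\xi_a,t_a)$ as a waypoint, and take
\begin{equation}\label{eq:waypoint}
r_a(x,t)=-\|x-\xi_a\|-|t-t_a|,\qquad \ell_j=\infty.
\end{equation}
The task is to pass through one waypoint of each job while always obeying the constraints:
\begin{align*}
J(\xs,t)=\min\Big\{&\min_{F\in\F}\max_{a\in F}\max_{s\in[t,T]}r_a(\xs_{j(a)}(s),s),\\
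&\min_{j\in[N]}\min_{s\in[t,T]}q_j(\xs_j(s),s)\Big\}.
\end{align*}
This is a lattice term of reach always-avoid tasks, so it lies in the class of \cite[Theorem 2]{source}.

\begin{corollary}[Timed waypoints]\label{cor:waypoint}
Let $\F\neq\varnothing$ satisfy Assumption~\ref{as:two}.
Suppose that each $f_j$ is $L$-Lipschitz in $x$ and bounded in norm by $B\ge1$, and that each $q_j$ is real-valued and $1$-Lipschitz for the norm $\|x\|+|t|$.
For $t\in[t_0,t_1]$, let $W=\min_{i<j}W^0_{ij}(x_i,x_j,t)$ be computed from \eqref{eq:waypoint}. Then
\begin{equation*}
CW\le V[J](x,t)\le W/C\le0,
\end{equation*}
where $C=MBe^{L(T-t)}+B+2$.
In particular, the task can be achieved to every positive tolerance iff $W=0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, $W=V^0(x,t)$.
Both $V^0$ and $V[J]$ are nonpositive, so it suffices to show that if either exceeds $-\ep$, then the other is at least $-C\ep$.
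Put $C_0=MBe^{L(T-t)}$.
For given signals, let $\xs$ be the trajectory without dockings and $\ys$ the trajectory with them.

Suppose $V^0>-\ep$.
A strategy for the game without docking is also a strategy for \eqref{eq:value}, so some input scores above $-\ep$ against it.
Each docking of this input lasts at most $\ep$ and increases $\|\xs_j-\ys_j\|$ by at most $B\ep$.
By Gr\"onwall's inequality, $\|\xs_j-\ys_j\|\le C_0\ep$ while vehicle $j$ is moving.
While it is docked, $q_j(\xs_j(s),s)$ changes by at most $(B+1)\ep$.
Hence $J(\xs,t)\ge-C\ep$.

Suppose $V[J]>-\ep$, and let $\delta$ be a strategy for \eqref{eq:value}.
Given $\us$, define $\sigma(\us)$ station by station, in index order: dock at $a$ at time $t_a$ iff $\|\xs_{j(a)}(t_a)-\xi_a\|\le B\ep$.
This is well defined, because the response of $\delta$ before $t_a$ does not depend on dockings at or after $t_a$.
The map $\us\mapsto\delta(\us,\sigma(\us))$ is non-anticipative, so some $\us$ achieves $J>-\ep$ against it.
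For this $\us$, every job has a station that passes the test above.
Also $\|\xs_j-\ys_j\|\le B\ep$ at each departure of vehicle $j$, so $\|\xs_j-\ys_j\|\le C_0\ep$ throughout.
The score is thus at least $-(B+C_0)\ep\ge-C\ep$.
\end{proof}

\section{Importance of the two options and of the schedule}
With three options per job, triples of vehicles do not take the place of pairs.
The next example adapts the reduction of \cite{fh} to fleets.

\begin{example}\label{ex:three}
Consider a quantified Boolean formula with variables $y_1,\dots,y_N$, quantified in this order, and with at most three literals per clause.
Let $t_0=0$, $T=N$, and $q_j=\ell_j=\infty$.
Vehicle $j$ is scalar and starts at $0$.
If $y_j$ is universal, then $\dot\xs_j=\ds_j\in[-1,1]$ during $[j-1,j]$.
In all other cases $\dot\xs_j=0$.
Vehicle $j$ has two stations $a_j^\pm$, with departure time $j$, departure states $\pm1$, and target functions
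\begin{equation*}
r_{a_j^\pm}(x,t)=\min\{\tfrac12\pm x,\ t-j+\tfrac12\}.
\end{equation*}
Each clause becomes a job, with $a_j^+$ standing for $y_j$ and $a_j^-$ for its negation.

If the formula is true, let vehicle $j$ dock at time $j$.
A universal vehicle picks the sign of its state (either sign at $0$), and an existential one follows a winning strategy for the formula.
This scores $1/2$.

Suppose the formula is false.
No vehicle can serve both of its stations with positive margin, since the departure state of each has margin $-1/2$ for the other.
The disturbance reads an existential $y_j$ as true iff $a_j^+$ is served.
It sets each universal $y_j$ according to a refuting strategy, by playing $\ds_j\equiv\pm1$.
A docking with positive margin requires $t>j-\frac12$, and by then only the chosen sign is available.
So every play has a nonpositive margin or leaves a job undone, and $V^0(0,0)\le0$.
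Deciding whether the value is positive is therefore PSPACE-hard.

Next make all variables existential, and use auxiliary variables to express $y_1\vee\dots\vee y_k$ by clauses with at most three literals.
Start the first $k$ vehicles at $\pm1$ and the others at $0$.
The value is positive iff one of the first $k$ starts at $+1$.
On any $k-1$ vehicles, the losing start agrees with a winning one.
Hence $V^0$ is not a minimum of functions of $k-1$ vehicles, and $k$ is arbitrary.\hfill$\blacksquare$
\end{example}

\begin{remark}\label{rem:adaptive}
Take two such vehicles and the jobs $\{a_1^+,a_2^+\}$ and $\{a_1^-,a_2^-\}$, which satisfy Assumption~\ref{as:two}.
If $y_1$ is universal and $y_2$ is existential, the value is $1/2$, whereas every fixed assignment of jobs to stations has value at most $0$.
If the roles are exchanged, the value is at most $0$.
So the games covered by Theorem~\ref{thm:main} do require reassignment, and they depend on the order in which information arrives.
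\end{remark}

\begin{example}\label{ex:schedule}
We now keep two options per job but remove the docking rule and its schedule, leaving an unordered reach task as in \cite{source}.
Vehicles $1,2,3$ are scalar and do not move.
Vehicle $4$ moves in the plane with speed at most $1$, starts at the origin at time $0$, and has horizon $T=3$.
Let $p_1,p_2,p_3$ be equally spaced on the unit circle.
Job $i$ is done if $x_i>0$, or if vehicle $4$ ever comes within distance less than $0.1$ of $p_i$.

Vehicle $4$ can do any two jobs, as $1+\sqrt3<3$.
It cannot do all three, as $0.9+2(\sqrt3-0.2)>3$.
So the value is positive iff $\max\{x_1,x_2,x_3\}>0$.
As in Corollary~\ref{cor:lattice}, it is not a minimum of two-vehicle functions.\hfill$\blacksquare$
\end{example}

\appendix
All operations on values in \eqref{eq:value}--\eqref{eq:gra} commute with increasing homeomorphisms.
Whenever we add or subtract values below, we identify $\Rb$ with $[-1,1]$ through $\tanh$, as in \cite{source}.

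\subsection{Proofs of Lemma~\ref{lem:dp} and Theorem~\ref{thm:gra}}\label{app:dp}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
Once the discrete coordinates are fixed, the sets of inputs and strategies do not depend on the initial states.
By Gr\"onwall's inequality, the score in \eqref{eq:S} is continuous in these states, uniformly over inputs and disturbances, if $g$ is continuous.
So $S^I_{t,s}g$ is continuous.

The formula for $V^M$ is its definition.
For the other two identities, cut the play at time $s$, where $s=t_m$ in \eqref{eq:dp}.
The \emph{head} of an input consists of its control on $[t,s]$ and the first docking of each initially moving vehicle, if this occurs by time $s$.
The \emph{tail} is the remainder.
It is an input from the configuration $v'$ produced by the head (followed by $\pi_m$ in \eqref{eq:dp}).
Conversely, any head and any such tail join to form an input, whose score is the minimum of the margin of the head and the score of the tail.

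($\le$) Choose an $\ep$-optimal strategy $\delta_1$ for the head game, with the value of the tail game as terminal payoff.
For each $v'$, choose an $\ep$-optimal tail strategy $\delta_{v'}$.
Play $\delta_1$ and then $\delta_{v'}$.
If two inputs agree before $\tau\le s$, so do their heads.
If they agree before $\tau>s$, they have the same head, the same $v'$, and tails that agree before $\tau$.
So this is a strategy, and it holds the score to at most the head value plus $2\ep$.

($\ge$) Let $\delta$ be any strategy.
Its response on $[t,s]$ does not depend on the tail, so it induces a head strategy.
Choose a head that is within $\ep$ of the best reply.
With this head fixed, $\delta$ induces a tail strategy, and we choose a tail in the same way.
The joined input scores at least the head value minus $2\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gra}]
If nothing moves, then $\rho=\infty$ and $v'=v$, so $W=G$.
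Otherwise we use induction on $|I|$.
Each $W(v^a,t)$ is then a constant or a GRA value with continuous data, so $\tilde r$ is continuous by \cite[Lemma 3]{gra}.

($\le$) Follow an $\ep$-optimal GRA strategy until the first docking, with simultaneous dockings ordered by index.
If that docking is at $a$ at time $s$, switch to an $\ep$-optimal strategy for $W(v(s)^a,s)$.
This is non-anticipative, as in the previous proof.
Whether or not a docking occurs, the score is at most $\ep$ plus the value of $J_\GRA$ on the trajectory without dockings.

($\ge$) Restricting a strategy $\delta$ to inputs without dockings gives a GRA strategy.
Choose a control against it with $J_\GRA\ge V_\GRA-\ep$.
If $J_\GRA$ is attained by its terminal term, never dock.
Otherwise it is attained at some time $s$ and station $a$.
Dock at $a$ at time $s$, which does not change the response before $s$.
Then continue with a reply to the induced strategy that scores at least $W(v(s)^a,s)-\ep$.
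The total score is at least $V_\GRA-2\ep$.

For the count, a single moving vehicle is paired with one of $2m$ flag values or with one of at most $M-m$ open stations.
\end{proof}

\subsection{Hexagonal networks}\label{app:hex}
Regard the sets $X_\alpha$ as disjoint.
A \textbf{network} is a symmetric relation $\sim$ between points of different sets, and related pairs are \textbf{edges}.
We call a network hexagonal if, with points as in Definition~\ref{def:hex},
\begin{align}\label{eq:H}
&y\sim z,\ \ x\sim z',\ \ x'\sim y'\nonumber\\
&\quad\Longrightarrow\ x\sim y\ \text{ or }\ x\sim y'\ \text{ or }\ x'\sim z\ \text{ or }\ x'\sim z'.
\end{align}
Points in the same set may coincide.
We call $\alpha$ the \textbf{center} and $yz$ the \textbf{base}.
The condition is symmetric under exchanging $(x,y,y')$ with $(x',z,z')$.
A family $g$ is hexagonal iff the network $\{g>c\}$ is hexagonal for every level $c\in\R$.

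Write $\Nb(p)$ for the set of neighbors of $p$ in $X_\alpha$.
Then \eqref{eq:H} says that $y\sim z$ implies
\begin{equation}\label{eq:H2}
\Nb(z')\subseteq\Nb(y)\cup\Nb(y')\ \text{ or }\ \Nb(y')\subseteq\Nb(z)\cup\Nb(z').
\end{equation}
Game operators do not commute with unions, so we first remove the unions from this statement.

\begin{lemma}\label{lem:nested}
In a hexagonal network, let $y\sim z$. Then
\begin{itemize}
\item[(i)] one of $\Nb(y)$ and $\Nb(z)$ contains the other;
\item[(ii)] $\Nb(z')$ is contained in one of $\Nb(y),\Nb(y')$, or $\Nb(y')$ is contained in one of $\Nb(z),\Nb(z')$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is \eqref{eq:H2} with $y'=y$ and $z'=z$.

For (ii), by symmetry we may assume that $\Nb(z')$ is contained in $\Nb(y)\cup\Nb(y')$ but in neither of the two sets.
Choose $x\in\Nb(z')\setminus\Nb(y')$ and $x'\in\Nb(z')\setminus\Nb(y)$.
Then $x\sim y$ and $x'\sim y'$.
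If $y'\sim z'$, then (i) gives $\Nb(y')\subseteq\Nb(z')$ and we are done.
So assume $y'\not\sim z'$.

Apply \eqref{eq:H} with center $\beta$, base $x'z'$, and the edges $yz$ and $y'x'$.
It gives $y\sim x'$, $y'\sim z'$, or $y'\sim z$, and only the last is possible.
Next apply (i) to the edge $x'y'$, with neighbors taken in $X_\gamma$.
Since $z'$ is adjacent to $x'$ but not to $y'$, every neighbor of $y'$ there is adjacent to $x'$.
Thus $z\sim x'$.

Now $x'\in\Nb(z)\setminus\Nb(y)$ and $y\sim z$, so (i) gives $\Nb(y)\subseteq\Nb(z)$.
Hence $x\in\Nb(z)\setminus\Nb(y')$.
As $y'\sim z$, (i) gives $\Nb(y')\subseteq\Nb(z)$.
\end{proof}

The next lemma will handle the motion of one vehicle.

\begin{lemma}\label{lem:image}
In a hexagonal network, change only the edges that meet one set $X_j$.
Let $\Nb_j(p)$ and $\Nb'_j(p)$ be the old and new sets of neighbors of $p$ in $X_j$.
If, for all $p,p'\notin X_j$,
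\begin{equation}\label{eq:mono}
\Nb_j(p)\subseteq\Nb_j(p')\ \Longrightarrow\ \Nb'_j(p)\subseteq\Nb'_j(p'),
\end{equation}
then the new network is hexagonal.
\end{lemma}
\begin{proof}
Only triples $\alpha,\beta,\gamma$ that include $j$ need to be checked.
If $j=\alpha$, then the inclusion given by Lemma~\ref{lem:nested}(ii) persists by \eqref{eq:mono}, and it implies \eqref{eq:H2}.

Otherwise we may take $j=\beta$ by symmetry.
Suppose that six points violate \eqref{eq:H} in the new network.
Then $y\in\Nb'_j(z)\setminus\Nb'_j(x)$ and $y'\in\Nb'_j(x')\setminus\Nb'_j(x)$.
By \eqref{eq:mono}, there exist $y_0\in\Nb_j(z)\setminus\Nb_j(x)$ and $y_0'\in\Nb_j(x')\setminus\Nb_j(x)$.
The relations between $x,x'$ and $z,z'$ have not changed.
So $x,x',y_0,y_0',z,z'$ violate \eqref{eq:H} in the old network, a contradiction.
\end{proof}

For the closing of a station we use the following notion.

\begin{definition}
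Let $\Gamma$ be a set of points and $xy$ an edge, with $x\in X_\alpha$ and $y\in X_\beta$.
Given substitutes $x'\in\Gamma\cap X_\alpha$ and $y'\in\Gamma\cap X_\beta$, we \textbf{repair} $xy$ by replacing each endpoint outside $\Gamma$ with its substitute.
The set $\Gamma$ is a \textbf{gate} if every repair of every edge is an edge.
\end{definition}

\begin{lemma}\label{lem:gates}
In a hexagonal network:
\begin{itemize}
\item[(i)] the neighbors of a point $p\in X_\gamma$ form a gate in the network obtained by deleting $X_\gamma$;
\item[(ii)] the intersection of two gates is a gate;
\item[(iii)] if $\Gamma^0$ and $\Gamma^1$ are gates, then the edges that lie within $\Gamma^0$ or within $\Gamma^1$ form a hexagonal network.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $x\sim y$, and let the substitutes $x',y'$ be adjacent to $p$.
If both endpoints are adjacent to $p$, there is nothing to prove.
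Suppose exactly one is, say $y$.
Then $x\in\Nb(y)\setminus\Nb(p)$, so Lemma~\ref{lem:nested}(i) gives $\Nb(p)\subseteq\Nb(y)$, and hence $x'\sim y$.

If neither is, apply \eqref{eq:H} with base $y'p$ and the edges $x'p$ and $xy$.
Since $x\not\sim p$, it gives $x'\sim y'$ or $x'\sim y$.
In the latter event, the previous case applied to the edge $x'y$ gives $x'\sim y'$ as well.

(ii) A repair into the intersection is a repair into the first gate followed by a repair into the second, with the same substitutes.

(iii) Let $yz$, $xz'$, and $x'y'$ be retained edges.
Two of them lie within the same gate $\Gamma$.
We find one of the four edges required by \eqref{eq:H} within $\Gamma$.

Suppose that $xz'$ and $x'y'$ lie within $\Gamma$.
Repair $yz$ with substitutes $y',z'$, obtaining an edge $\hat y\hat z$ within $\Gamma$.
Apply \eqref{eq:H} to $\hat y\hat z$, $xz'$, and $x'y'$.
As $\hat y\in\{y,y'\}$ and $\hat z\in\{z,z'\}$, the resulting edge is one of the four.

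Otherwise, by symmetry, $yz$ and $x'y'$ lie within $\Gamma$.
Repair $xz'$ with substitutes $x',z$, obtaining an edge $\hat x\hat z$ within $\Gamma$, with $\hat z\in\{z,z'\}$.
If $\hat x=x'$, this edge is one of the four.
If not, then $\hat x=x$, and we apply \eqref{eq:H} to $yz$, $x\hat z$, and $x'y'$.
\end{proof}

\subsection{Propagation through a phase}\label{app:flow}
Fix a phase.
For a family $g=(g_{\alpha\beta})$ on its coordinates, let $\min g$ be the function $v\mapsto\min_{\alpha\ne\beta}g_{\alpha\beta}(v_\alpha,v_\beta)$.
We first move one vehicle.

\begin{lemma}\label{lem:one}
Let $g$ be continuous and hexagonal, and let $S=S^{\{j\}}_{t,s}$.
Obtain $g'$ by applying $S$ to the members of $g$ that involve $j$ and keeping the others.
Then $g'$ is continuous and hexagonal, and $S(\min g)=\min g'$.
\end{lemma}
\begin{proof}
We claim that for continuous $\phi,\psi$ on $X_j$ and any level $c$,
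\begin{equation}\label{eq:level}
\{\phi>c\}\subseteq\{\psi>c\}\ \Longrightarrow\ \{S\phi>c\}\subseteq\{S\psi>c\}.
\end{equation}
Indeed, let $S\phi(x)>c'>c$, and let $\mathcal K$ be a compact set containing all endpoints of plays from $x$.
On the compact set $\mathcal K\cap\{\phi\ge c'\}$ we have $\psi\ge c''$ for some $c''>c$.
Every strategy admits a reply that ends in this set with margin above $c'$.
So $S\psi(x)\ge\min\{c',c''\}>c$.

At each level, \eqref{eq:level} gives \eqref{eq:mono}, so $g'$ is hexagonal by Lemma~\ref{lem:image}.
It is continuous by Lemma~\ref{lem:dp}.

Now fix all coordinates $v_\beta$ with $\beta\ne j$.
Let $\lambda$ be the minimum of the members that do not involve $j$, and put $\phi_\beta=g_{j\beta}(\cdot,v_\beta)$.
Since $\lambda$ is constant during the play,
\begin{equation*}
S(\min g)=\min\{\lambda,S(\min_\beta\phi_\beta)\}.
\end{equation*}
Let $c<\lambda$.
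The points $v_\beta$ are then pairwise adjacent at level $c$, so the finitely many sets $\{\phi_\beta>c\}$ form a chain by Lemma~\ref{lem:nested}(i).
The smallest one equals $\{\min_\beta\phi_\beta>c\}$.
By \eqref{eq:level},
\begin{equation*}
\{S(\min_\beta\phi_\beta)>c\}=\bigcap_\beta\{S\phi_\beta>c\}.
\end{equation*}
Thus $S(\min g)$ and $\min g'$ have the same strict superlevel sets for $c<\lambda$.
Both are at most $\lambda$, so they are equal.
\end{proof}

Next we show that simultaneous motion is a limit of motion in turns.

\begin{lemma}\label{lem:split}
Let $I\subseteq[N]$, and let $\phi$ be a continuous function of some coordinates that include $I$.
Put $h=(s-t)/K$ and $\tau_k=t+kh$.
Let $Q_k$ be the composition of the operators $S^{\{j\}}_{\tau_k,\tau_{k+1}}$, $j\in I$, in a fixed order.
Then $Q_0\cdots Q_{K-1}\phi\to S^I_{t,s}\phi$ pointwise as $K\to\infty$.
\end{lemma}
\begin{proof}
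Let $P_k=S^I_{\tau_k,\tau_{k+1}}$, so that $P_0\cdots P_{K-1}=S^I_{t,s}$.
Fix an initial configuration.
All states reachable from it by time $s$ lie in fixed closed balls, on which the $f_j$ are bounded by $B$ and $L$-Lipschitz.
We only consider reachable states below.

[Step 1] Both $R=P_k$ and $R=Q_k$ satisfy two bounds.
For any fixed input $w$,
\begin{equation}\label{eq:lower}
R\psi(v)\ge\inf_{\ds}\min\{\rho,\psi(v')\}.
\end{equation}
For any fixed strategies $\delta_j$, each responding only to the input of its own vehicle,
\begin{equation}\label{eq:upper}
R\psi(v)\le\sup_w\min\{\rho,\psi(v')\}.
\end{equation}
For $P_k$ these follow from \eqref{eq:S}.
For $Q_k$, apply the one-vehicle bounds in succession, noting that each factor moves a different coordinate.

[Step 2] Consider two states $x,y$ of vehicle $j$ at time $\tau_k$, and put $p=y-x$.
A function that is measurable in a parameter and continuous in a variable ranging over a compact metric space has a measurable maximum and a measurable maximizer \cite[Theorem 18.19]{ab}.
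So we may choose, measurably in $\tau$ and in $(\tau,u)$ respectively,
\begin{align*}
\us^*(\tau)&\in\arg\max_u\min_d\ \langle p,f_j(x,u,d,\tau)\rangle,\\
d^*(\tau,u)&\in\arg\min_d\ \langle p,f_j(x,u,d,\tau)\rangle.
\end{align*}
Then, for all $u$ and $d$,
\begin{equation*}
\langle p,\ f_j(x,u,d^*(\tau,u),\tau)-f_j(x,\us^*(\tau),d,\tau)\rangle\le0.
\end{equation*}
Let $x'$ be reached from $x$ in time $h$ under $\us^*$ and any disturbance.
Let $y'$ be reached from $y$ under any control $\us$ and the response $d^*(\cdot,\us(\cdot))$.
The two paths stay within $Bh$ and $\|p\|+Bh$ of $x$, respectively.
Expanding the square gives
\begin{align*}
\|y'-x'\|^2&\le\|p\|^2+2hL\|p\|(\|p\|+2Bh)+4B^2h^2\\
&\le(1+2Lh)\|p\|^2+C_1h^2,
\end{align*}
with $C_1$ independent of $K$.

[Step 3] Put $\theta_0=0$ and $\theta_{k+1}=(1+2Lh)\theta_k+C_1h^2$, so that $\theta_k\le\theta_K=O(h)$.
Call two configurations $k$-close if their frozen coordinates agree, and each vehicle in $I$ is either docked at the same station in both, or moving in both at squared distance at most $\theta_k$.
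By uniform continuity there is $\eta_K\to0$ with two properties.
The function $\phi$ differs by at most $\eta_K$ on $K$-close configurations.
Each $q_j$ and $r_a$ changes by at most $\eta_K$ when the state changes by at most $\sqrt{\theta_K}+2Bh$ and the time by at most $h$.

Let $\psi_k$ and $\chi_k$ denote $P_k\cdots P_{K-1}\phi$ and $Q_k\cdots Q_{K-1}\phi$, in either order.
We show by backward induction that
\begin{equation}\label{eq:close}
\psi_k(v)\ge\chi_k(\tilde v)-\eta_K\quad\text{for $k$-close }v,\tilde v.
\end{equation}
This holds for $k=K$.
For $k<K$, apply Step 2 to each moving vehicle with $x=v_j$ and $y=\tilde v_j$.
By \eqref{eq:upper}, some play from $\tilde v$ against the responses $d^*$ has margin $\tilde\rho$ and endpoint $\tilde v'$ with
\begin{equation*}
\min\{\tilde\rho,\chi_{k+1}(\tilde v')\}\ge\chi_k(\tilde v)-\ep.
\end{equation*}
Fix this play.
From $v$, use the controls $\us^*$, and at time $\tau_{k+1}$ make the same dockings as that play.
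This is allowed, since no station closes within a phase.
For every disturbance, the endpoint $v'$ is $(k+1)$-close to $\tilde v'$ by Step 2.
Each term of the margin $\rho$ has a counterpart in $\tilde\rho$ that differs from it by at most $\eta_K$, so $\rho\ge\tilde\rho-\eta_K$.
Now \eqref{eq:lower} and the induction hypothesis give $\psi_k(v)\ge\chi_k(\tilde v)-\eta_K-\ep$, which proves \eqref{eq:close}.

Taking $k=0$ and $v=\tilde v$, in both orders, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We show by backward induction on $m$ that $G^m$ is continuous and hexagonal, and that
\begin{equation}\label{eq:ind}
V^m(\cdot,t)=S^{[N]}_{t,t_{m+1}}(\min G^m).
\end{equation}
Step 2 derives \eqref{eq:main} from these facts.

[Step 1] Let $m=M$.
The family $G^M$ is continuous, and $\min G^M=\Lambda$ by Assumption~\ref{as:two}.
So \eqref{eq:ind} holds by Lemma~\ref{lem:dp}.
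Fix a level $c$ and three edges as in \eqref{eq:H}.
All six points satisfy $\ell>c$.
If $x\not\sim y'$, then $\{\alpha,\beta\}$ is a job and $x=y'=0$.
Since $x'\sim y'$, we must have $x'=1$, and therefore $x'\sim z$.
So $G^M$ is hexagonal.

[Step 2] Assume the claim for $m$, and let $t\in[t_m,t_{m+1}]$.
Divide $[t,t_{m+1}]$ into $K$ equal steps.
Starting from $G^m$ and working backward, apply Lemma~\ref{lem:one} to each vehicle in turn on each step.
The resulting family $g^K$ is hexagonal.
Its member $g^K_{\alpha\beta}$ is the product in Lemma~\ref{lem:split} for $I=\{\alpha,\beta\}\cap[N]$ and $\phi=G^m_{\alpha\beta}$.
By Lemma~\ref{lem:one}, $\min g^K$ is the product for $I=[N]$ and $\phi=\min G^m$.

Let $K\to\infty$.
By Lemma~\ref{lem:split} and \eqref{eq:ind}, $g^K\to W^m(\cdot,\cdot,t)$ and $\min g^K\to V^m(\cdot,t)$ pointwise.
This proves \eqref{eq:main} in phase $m$.
The family $W^m(\cdot,\cdot,t)$ is hexagonal, since \eqref{eq:hex} passes to pointwise limits, and it is continuous by Lemma~\ref{lem:dp}.

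[Step 3] Let $m\ge1$, and use the notation of \eqref{eq:update}.
For a configuration $v$ of phase $m-1$, abbreviate $b^e_\alpha(v_\alpha)$ to $b^e_\alpha$. Then
\begin{equation*}
\min_{\alpha\ne\beta}\max_{e}\min\{b^e_\alpha,b^e_\beta\}=\max_e\min_\alpha b^e_\alpha.
\end{equation*}
Here $\ge$ is immediate.
For $\le$, take a pair that contains a minimizer of $b^0$ and a minimizer of $b^1$.

Let $(\bar v,e)$ be the configuration of phase $m$ with coordinates $\bar v_\alpha$ and new flag $e$.
The last identity and \eqref{eq:main} in phase $m$ give
\begin{equation*}
(\min G^{m-1})(v)=
\begin{cases}
V^m((\bar v,0),t_m) & v_j\neq a,\\
\max_eV^m((\bar v,e),t_m) & v_j=a.
\end{cases}
\end{equation*}
Raising a flag cannot lower the score of any play, so the maximum is attained at $e=1$.
In both cases we obtain $V^m(\pi_m(v),t_m)$.
Hence \eqref{eq:dp} gives \eqref{eq:ind} for $m-1$.

[Step 4] The family $G^{m-1}$ is continuous by \eqref{eq:update}, and it remains to show that it is hexagonal.
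Fix a level $c$.
On the sets $X^{m-1}_\alpha$, let $x\sim y$ mean $W(\bar x,\bar y)>c$.
This network arises from $\{W>c\}$ by deleting the flag coordinate of $a$ and adding a copy of $\xi_a$, named $a$, to $X_j^m$.
So it is hexagonal.
By Lemma~\ref{lem:gates}(i) applied to the two flag values, the sets
\begin{equation*}
\Gamma^e=\bigcup_\alpha\{x\in X^{m-1}_\alpha:W_{\alpha a}(\bar x,e)>c\},\quad e\in\{0,1\},
\end{equation*}
are gates, since repairs commute with the map $x\mapsto\bar x$.

Let $\Gamma^*$ consist of the point $a\in X^{m-1}_j$ and its neighbors.
This is also a gate.
For an edge that avoids $X^{m-1}_j$, use Lemma~\ref{lem:gates}(i).
For an edge that meets $X^{m-1}_j$, every repair consists of $a$ and a neighbor of $a$.

Finally, $\{b^0>c\}=\Gamma^0$ and $\{b^1>c\}=\Gamma^1\cap\Gamma^*$, and the latter is a gate by Lemma~\ref{lem:gates}(ii).
By \eqref{eq:update}, the network $\{G^{m-1}>c\}$ consists of exactly those edges that lie within one of these two gates.
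It is hexagonal by Lemma~\ref{lem:gates}(iii), which completes the induction.
\end{proof}

\end{document}
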